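# Randomized Robust Maximum Capture under GEV Models: A (1 − 1/e − ε) Guarantee for Convex Uncertainty of Bounded Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm opens at most $C$ of $m$ candidate facilities. Customers follow a generalized extreme value (GEV) model, and the utilities of each customer zone lie in a compact convex set. Dam, Ta and Mai claimed that the worst-case captured demand is submodular, so that a greedy heuristic secures $1-1/e$ of the robust optimum. This is false, but we show that a lottery over plans recovers the guarantee.

For every GEV model, our lottery captures in expectation at least $1-1/e-\epsilon$ times the deterministic robust optimum, under every fixed admissible choice of utilities. Given a convex solver for the uncertainty sets, it is computed in time $m^{O((D+\ln(2/\epsilon))/\epsilon^2)}$ times a polynomial. The *spread* $D$ is bounded if each utility varies over a bounded range, or if single-facility market shares stay bounded away from one. The dimension of the sets is unrestricted. For large $D/k$, time $m^{O(k)}$ gives ratio $\Omega((k/D)\ln(D/k))$.

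In the solver model, this tradeoff is optimal up to constants. We also show that, with polynomially many solver calls, the guarantee cannot extend to an adversary who sees the drawn plan, or to the benchmark of the best lottery.

**Keywords:** Facility location, maximum capture, generalized extreme value, robust optimization, randomization, outer-approximation

## 1. Introduction

A firm entering a market must choose its sites before it knows how customers will respond. The maximum capture problem (MCP) predicts the response with a random utility model and asks for the sites that attract the most demand (Benati and Hansen, 2002). With known utilities, captured demand is submodular under every GEV model, and the greedy heuristic has ratio $1-1/e$ (Dam, Ta and Mai, 2022). In practice the utilities are estimated, so one wants a guarantee that survives estimation error.

Dam, Ta and Mai (2023) proposed a natural model for this purpose. Each zone has its own convex set of utility vectors, and the firm maximizes its worst-case demand. They showed that the worst case of a given plan is found by convex optimization. They also stated that the worst-case objective remains submodular, but Section 2.2 gives a counterexample. Their central question is therefore open: can one efficiently secure $1-1/e$ of the robust optimum, whatever the true utilities are?

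An estimation error does not react to the firm's coin flips. The firm can thus draw its plan from a lottery and ask that the expected demand be large for every admissible utility vector. The obstacle is that randomization destroys the convexity of the adversary's problem. Against a lottery, the adversary minimizes an average of sigmoids, and the usual minimax algorithms need this problem to be solved. Our method never solves it.

**Our contributions:** We consider arbitrary GEV models and zone-wise compact convex uncertainty sets, accessed through a convex solver. The results depend on a single parameter of these sets, the spread $D$ of Section 3.1.

- For bounded $D$ and fixed $\epsilon$, we compute in polynomial time a lottery that secures $1-1/e-\epsilon$ of the deterministic robust optimum in expectation (Theorem 1). The lottery consists of $C$ independent draws from one probability vector.
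- If no facility alone can capture more than a share $\sigma$ of a zone, ratio $(1-1/e)\frac{1-\sigma}{1+\sigma}-\epsilon$ is reached in time that is also polynomial in $1/\epsilon$.
- For large $D/k$, the best ratio with $m^{\Theta(k)}$ solver calls has order $(k/D)\ln(D/k)$ (Theorems 1 and 2). In particular, a constant ratio requires an exponent linear in $D$.
- With polynomially many calls, no constant ratio is possible if the adversary sees the drawn plan. Against the best lottery, the ratio is $O(\ln D/D)$ for large $D$ (Theorem 2).

The main tool is a convex test for lotteries. In it, the adversary may lower utilities beyond the uncertainty set, at a price proportional to their weight in the lottery. Every deterministic plan passes the test once a few of its locations are exempted. Conversely, any lottery that passes is safe against the true, nonconvex adversary.

**Literature review:** Outer-approximation methods for the MCP under the multinomial logit (MNL) model were developed by Ljubić and Moreno (2018) and Mai and Lodi (2020). Legault and Frejinger (2022) exploit the covering structure of general random utility models. The benefit of randomized robust decisions has been studied for mixed-integer programs by Delage and Saif (2022), and for assortments by Wang, Peura and Wiesemann (2024).

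The closest algorithmic work concerns lotteries for robust submodular maximization. Krause, Roper and Golovin (2011), Chen et al. (2017), and Kawase and Sumita (2019) approach ratio $1-1/e$ for an explicit list of scenarios. Discretizing our sets would produce lists exponential in their dimension. Wilder (2018) allows implicit lists, but assumes an oracle for the adversary's best response to a lottery. Staib, Wilder and Jegelka (2019) and Adibi, Mokhtari and Hassani (2021) treat objectives that are convex in the adversary's variable, which captured demand is not. Theorem 2(c) shows that guarantees relative to the best lottery, which are standard in this literature, do not carry over to our setting.

We borrow the concavity of Poisson rounding from Dughmi, Roughgarden and Yan (2011), and the disjunctive master problem from Balas (1979). Separating a few influential coordinates from a diffuse remainder is a familiar device in the study of threshold functions (e.g., Servedio, 2007). Our lower bounds follow the hidden-set method of Nemhauser and Wolsey (1978).

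**Paper outline:** Section 2 reviews the model and gives the counterexample. Section 3 states the main theorem and analyzes the test. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the conclusion. Two routine proofs are in the appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$, $\mathbf 1_T$ for the indicator vector of $T$, and $x(T)=\sum_{j\in T}x_j$. Vectors indexed by a subset of $[m]$ are extended by zeros. Throughout, $m\ge2$, $1\le C\le m$, $\alpha=1-1/e$ and $h(t)=t/(1+t)$.

## 2. Background: Robust MCP under GEV

### 2.1 The GEV Family

A GEV model (McFadden, 1978) is given by a function $G:\mathbb R^m_+\to\mathbb R_+$ that is continuous, homogeneous of degree one, smooth in the interior, and positive at the unit vectors. Its mixed partial derivatives in distinct variables are nonnegative for odd orders and nonpositive for even orders. The MNL model has $G(Y)=\sum_jY_j$.

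By shifting utilities, we may assume that $G$ equals one at each unit vector and that the competitor has attraction one. For utilities $v\in\mathbb R^m$, the attraction and the captured share of a set $T$ are
$$
g(T,v)=G\big((e^{v_j}\mathbf 1[j\in T])_{j\in[m]}\big),\qquad f(T,v)=h(g(T,v)).
$$
We call $f(\{j\},v)=h(e^{v_j})$ a *stand-alone share*. A *coverage function* has the form $c(T)=\sum_{A\subseteq[m]}\mu(A)\mathbf 1[A\cap T\neq\emptyset]$ with weights $\mu\ge0$. The following standard facts are proved in Appendix A.1.

**Proposition 1 (Properties of GEV models).**

(i) *For every $v$, both $g(\cdot,v)$ and $f(\cdot,v)$ are coverage functions.*

(ii) *$G$ is convex and nondecreasing.*

(iii) *For $T\ne\emptyset$, the function $\ln g(T,\cdot)$ is convex, and its subgradients are probability vectors supported on $T$.*

We write $\mu_v$ for the weights of $g(\cdot,v)$, so that $\sum_{A\ni j}\mu_v(A)=e^{v_j}$. These weights are used only in the analysis.

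### 2.2 The Robust MCP

Each zone $i\in I$ has a rational demand $q_i>0$, a GEV model with functions $g_i,f_i$, and a nonempty compact convex set $\mathcal V_i\subseteq[-M,M]^m$, where $M\ge1$. A *scenario* is a choice of $v^i\in\mathcal V_i$ for every zone. Put
$$
\phi_i(S)=\min_{v\in\mathcal V_i}g_i(S,v),\qquad f^{\rm WC}(S)=\sum_{i\in I}q_ih(\phi_i(S)),\qquad \mathrm{OPT}=\max_{|S|\le C}f^{\rm WC}(S).
$$

**Proposition 2 (Failure of the greedy guarantee).** *Even with one MNL zone, $f^{\rm WC}$ need not be submodular, and the ratio of the greedy heuristic can be arbitrarily small.*

**Proof.** Take $q=1$, $m=4$, $C=2$, $\Delta\ge\ln3$, and
$$\mathcal V=\{(t,-t,\ln2-\Delta,\ln2-\Delta):|t|\le\Delta\}.$$
Locations 1 and 2 each have worst-case share $h(e^{-\Delta})\le1/4$, while together they have $h(2)=2/3$. The greedy heuristic selects locations 3 and 4, and obtains $h(4e^{-\Delta})$. ∎

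This contradicts Theorem 2 and Corollary 1 in the arXiv version of Dam, Ta and Mai (2023). The second-order envelope identity in their Lemma 1 omits the movement of the minimizer. Their observation that $\phi_i(S)$ is a convex program is correct, and we use it.

An algorithm may evaluate $g_i(T,v)$ and a subgradient of $\ln g_i(T,\cdot)$, that is, the choice probabilities within $T$. It may also call a *solver* that minimizes any given finite convex function over $\mathcal V_i$. We treat evaluations, solver calls and arithmetic operations as exact unit-cost steps. "Polynomial" always allows dependence on $M$ and on the encoding length $\langle q\rangle$ of the demands. Note that $M$ is the logarithm of the range of attractions, up to a factor of two.

## 3. Randomized Robust MCP

### 3.1 Main Result

A randomized algorithm has **ratio $\rho$** if it returns a set $S$ with $|S|\le C$ and
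$$
\mathbb E\sum_{i\in I}q_if_i(S,v^i)\ge\rho\,\mathrm{OPT}\qquad\text{for every fixed scenario }(v^i)_{i\in I}.
$$
Let $\underline v_{ij}$ and $\overline v_{ij}$ be the smallest and largest values of $v_j$ on $\mathcal V_i$. The **spread** is
$$
D=\max_{i,j}\ \ln\frac{1+e^{\overline v_{ij}}}{1+e^{\underline v_{ij}}}.
$$
It is at most $\max_{i,j}(\overline v_{ij}-\underline v_{ij})$. If all stand-alone shares are at most $\sigma<1$, then $D\le\ln\frac1{1-\sigma}$, however far the utilities can fall.

**Theorem 1 (Performance guarantee for a lottery).** *Consider any GEV models and compact convex sets $\mathcal V_i$, accessed as in Section 2.2. For an integer $k\ge1$ and a rational $\epsilon\in(0,1)$, Algorithm 1 runs in time $m^{O(k)}\mathrm{poly}(\langle q\rangle,M,1/\epsilon)$. It has ratio*

(a) *$1-1/e-\epsilon$, if $k\ge100\,(D+1+\ln(10/\epsilon))/\epsilon^2$;*

(b) *$(1-1/e)\frac{1-\sigma}{1+\sigma}-\epsilon$, already for $k=1$, if all stand-alone shares in all scenarios are at most $\sigma<1$;*

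(c) *$\frac{\ln L}{14L}$ in all cases, where $L=2+(D+\ln(10/\epsilon))/k$.*

The constant $1-1/e$ cannot be improved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, even for $D=0$. Indeed, MNL utilities $\pm M$ with unit demands reproduce any maximum coverage objective within $|I|me^{-M}$. Approximating maximum coverage within any constant above $1-1/e$ is NP-hard (Feige, 1998).

The rest of this section treats one zone, whose index we drop. We set
$$\eta=\epsilon/10,\qquad \bar s=D+\ln(1/\eta).$$

### 3.2 A Convex Test for Lotteries

For $x\in\mathbb R^m_+$, let $R_x$ contain each $j$ independently with probability $1-e^{-x_j}$. A coverage function with weights $\mu$ satisfies
$$
\mathbb E\,c(R_x)=\sum_A\mu(A)\big(1-e^{-x(A)}\big).\tag{1}
$$
Hence $F(x,v)=\mathbb Ef(R_x,v)$ is concave and nondecreasing in $x$, with
$$
F(0,v)=0,\qquad F(\mathbf 1_T,v)\ge\alpha f(T,v).\tag{2}
$$

We need to certify lower bounds on $\min_{v\in\mathcal V}F(x,v)$. The expected attraction $\mathbb Eg(R_x,v)$ is convex in $v$, but it can be misleading. A location of attraction 100 that is drawn with probability $0.01$ contributes one unit of attraction and less than 1% of the demand. Our test lets the adversary neutralize such locations cheaply.

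A *level* is an integer power of $1+\eta$ in $[e^{-M}/2,\ me^M]$. For a level $\tau$ and a set $B$ with $|B|<k$, let
$$U=\{j\notin B:\ e^{\underline v_j}\le2\tau\}.$$
We call $\kappa=(B,\tau)$ a *configuration* if $\phi(B\cup U)\ge\tau$. The definition of $D$ gives
$$
e^{v_j}\le2e^D(1+\tau),\qquad e^{v_j-\bar s}\le2\eta(1+\tau)\qquad(j\in U,\ v\in\mathcal V).\tag{3}
$$
For $x\in\mathbb R_+^U$, define
$$
\Gamma(x,w)=\mathbb E\Big[g(B\cup R_x,w)+\frac{g(R_x,w)}{e-1}\Big],\qquad
\Lambda(x;v,s)=\ln\Gamma(x,v-s)+\frac{x\cdot s}{k},
$$
$$
\Lambda_\kappa(x)=\min\big\{\Lambda(x;v,s):\ v\in\mathcal V,\ s\in[0,\bar s]^U\big\}.
$$
By (1), $\Lambda$ is concave and nondecreasing in $x$. It is convex in $(v,s)$, because sums of log-convex functions are log-convex. The second term in $\Gamma$ ensures that the factor $\alpha$ is lost only once. We say that $x$ **passes** if
$$\Lambda_\kappa(x)\ge\ln\tau-4\eta.$$

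**Lemma 1 (Every plan passes).** *For every nonempty $S$ there is a configuration $\kappa$ with $B\subseteq S\subseteq B\cup U$, $\tau\ge\phi(S)/(1+\eta)$, and $\Lambda_\kappa(\mathbf 1_{S\setminus B})\ge\ln\tau$.*

**Proof.** Let $v^*$ minimize $\ln g(S,\cdot)$ over $\mathcal V$. Some subgradient $p$ at $v^*$ satisfies $p\cdot(v-v^*)\ge0$ for all $v\in\mathcal V$. It is a probability vector on $S$, so $B=\{j:p_j>1/k\}$ is a subset of $S$ with $|B|<k$.

Since $e^{-M}\le\phi(S)\le me^M$, there is a level with $\tau\le\phi(S)\le(1+\eta)\tau$. Every $j\in S$ has $e^{\underline v_j}\le g(S,v^*)\le2\tau$. Thus $S\subseteq B\cup U$, and $(B,\tau)$ is a configuration.

Put $x=\mathbf 1_{S\setminus B}$. If $A$ meets $B$, the coefficient of $\mu_w(A)$ in $\Gamma(x,w)$ is at least one. Otherwise the coefficient is $(1-e^{-|A\cap S|})/\alpha$, which is at least one when $A$ meets $S$. Hence $\Gamma(x,w)\ge g(S,w)$. For $v\in\mathcal V$ and $s\in[0,\bar s]^U$, we obtain
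$$
\ln\Gamma(x,v-s)\ge\ln\phi(S)+p\cdot(v-s-v^*)\ge\ln\tau-p\cdot s\ge\ln\tau-\frac{x\cdot s}{k}.\qquad∎
$$

### 3.3 Lotteries That Pass the Test

**Proposition 3 (Passing implies safety).** *If $x\in\mathbb R^U_{>0}$ passes, then $F(\mathbf 1_B+x,v)\ge\rho\,h(\tau)$ for all $v\in\mathcal V$. In cases (a), (b) and (c) of Theorem 1, respectively, one can take*
$$
\rho=\alpha(1-9\eta),\qquad \rho=\alpha(1-4\eta)\frac{1-\sigma}{1+\sigma},\qquad \rho=\frac{\ln L}{8L}.
$$

The proof has two steps. We first show that $\Gamma$ controls the captured share when no location has a large influence. We then show that the adversary can afford to remove all large influences. Define the *influence* of $j$ by
$$
d_j(w)=\sum_{A\ni j}\mu_w(A)e^{-x(A)/2}\ \le\ e^{w_j}.
$$

**Lemma 2 (Small influences).** *Let $w\le v$ and $\theta>0$. Suppose that $d_j(w)\le\theta\big(1+\tau+\mathbb Eg(R_x,w)\big)$ for all $j\in U$. Then*
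$$
F(\mathbf 1_B+x,v)\ge\frac{\alpha}{1+2\theta}\cdot\frac{\min\{\Gamma(x,w),\tau\}}{1+\tau}.
$$

**Proof.** Let $X_0=g(R_x,w)$ and $X_1=g(B\cup R_x,w)$, with means $E_0\le E_1$. Put $d=\theta(1+\tau+E_0)$.

The events that $R_x$ meets $A$ and that $R_x$ meets $A'$ have covariance
$$
e^{-x(A\cup A')}\big(1-e^{-x(A\cap A')}\big)\le e^{-x(A)/2}e^{-x(A')/2}\,x(A\cap A').
$$
Up to a constant, each $X_l$ is a sum of the indicators of some of these events, with weights $\mu_w(A)$. Using $te^{-t/2}\le1-e^{-t}$ for $t\ge0$, we get
$$
\operatorname{Var}X_l\le\sum_A\mu_w(A)e^{-x(A)/2}\sum_{j\in A}x_jd_j(w)\le d\sum_A\mu_w(A)\,x(A)e^{-x(A)/2}\le dE_0\le dE_l .
$$
The Cauchy–Schwarz inequality gives $E_l^2\le\mathbb Eh(X_l)\cdot\mathbb E[X_l(1+X_l)]$. Therefore
$$
\mathbb Eh(X_l)\ge\frac{E_l}{1+E_l+\theta(1+\tau+E_l)}\ge\frac{\min\{E_l,\tau\}}{(1+2\theta)(1+\tau)},\tag{4}
$$
where the last step uses that the middle expression increases with $E_l$.

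Next, we have
$$
F(\mathbf 1_B+x,v)\ge F(\mathbf 1_B+x,w)\ge\alpha\,\mathbb Eh(X_1)+(1-\alpha)\,\mathbb Eh(X_0).\tag{5}
$$
To see the second inequality, expand the coverage function $f(\cdot,w)$. A set $A$ that misses $B$ contributes equally to both sides. If $A$ meets $B$, then $1-e^{-|A\cap B|-x(A)}\ge\alpha+(1-\alpha)(1-e^{-x(A)})$.

Finally, consider $\alpha\min\{E_1,\tau\}+(1-\alpha)\min\{E_0,\tau\}$. It is at least $\alpha\tau$ if $E_1\ge\tau$, and it equals $\alpha\Gamma(x,w)$ otherwise. Combining this with (4) and (5) proves the lemma. ∎

**Proof of Proposition 3.** Fix $v\in\mathcal V$ and write $a=1+\tau$. Suppose that $s\in[0,\bar s]^U$ and that $w=v-s$ satisfies the hypothesis of Lemma 2. Since $x$ passes,
$$
F(\mathbf 1_B+x,v)\ge\frac{\alpha}{1+2\theta}\,e^{-4\eta-x\cdot s/k}\,h(\tau).\tag{6}
$$

*Case (a).* It suffices to find $s$ with $\theta=2\eta$ and $x\cdot s\le(\bar s+1)/\eta$. Indeed, $k\ge(\bar s+1)/\eta^2$, so the factor in (6) is then at least $\alpha e^{-9\eta}$.

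Let $\psi(s)=\mathbb Eg(R_{x/2},v-s)$, which is at most $\mathbb Eg(R_x,v-s)$. If $\psi(0)\ge ae^D/\eta$, then $s=0$ works, because (3) gives $d_j(v)\le2ae^D\le2\eta\psi(0)$.

Otherwise, let $s$ minimize
$$
\Psi(s)=\ln(a+\psi(s))+\eta\,x\cdot s\qquad\text{over }[0,\bar s]^U,
$$
and put $w=v-s$. From $\Psi(s)\le\Psi(0)$ we get
$$
\eta\,x\cdot s\le\ln(1+\psi(0)/a)\le\ln(1+e^D/\eta)\le\bar s+1.
$$
It remains to bound the influences. If $s_j=\bar s$, then $d_j(w)\le2\eta a$ by (3).

Suppose that $s_j<\bar s$. By convexity of $G$, every set $T$ and every $t>0$ satisfy
$$
g(T,w-t\mathbf 1_{\{j\}})\le g(T,w)-(1-e^{-t})\big[g(T,w)-g(T\setminus\{j\},w)\big].
$$
For $T=R_{x/2}$, the bracket has expectation
$$
(1-e^{-x_j/2})\sum_{A\ni j}\mu_w(A)e^{-x(A\setminus\{j\})/2}=(e^{x_j/2}-1)\,d_j(w)\ge\frac{x_jd_j(w)}2.
$$
For small $t>0$, the minimality of $s$ and the concavity of the logarithm give
$$
0\le\Psi(s+t\mathbf 1_{\{j\}})-\Psi(s)\le-\frac{(1-e^{-t})\,x_jd_j(w)}{2(a+\psi(s))}+\eta x_jt.
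$$
Dividing by $x_jt$ and letting $t\to0$ yields $d_j(w)\le2\eta(a+\psi(s))$, as required.

*Case (b).* Here $d_j(v)\le e^{v_j}\le\sigma/(1-\sigma)$. Apply (6) with $s=0$ and $\theta=\sigma/(1-\sigma)$.

*Case (c).* Let $J=\{j\in U:e^{v_j}>a\}$, and recall that $L=2+\bar s/k$. If $x(J)\ge\ln L/(2L)$, then $R_x$ meets $J$ with probability at least $\ln L/(4L)$. On this event the share is at least $h(\tau)$.

Otherwise take $s=\bar s\mathbf 1_J$. By (3), all influences are at most $a$, so $\theta=1$ is admissible. Moreover, $x\cdot s/k\le\frac12\ln L$. The factor in (6) is thus at least $\frac\alpha3e^{-0.4}L^{-1/2}\ge\ln L/(8L)$. ∎

## 4. An Outer-Approximation Algorithm

We do not know which configuration an optimal plan uses in each zone, and there are too many joint choices to enumerate. We therefore let each zone mix its configurations. The concavity of $F$ makes this lossless.

Let $\mathcal K_i$ be the set of configurations of zone $i$, with the sets of different zones regarded as disjoint. Put
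$$
N=\max_i|\mathcal K_i|=O\big(m^k(M+\ln m)/\eta\big),\qquad\gamma=\frac{\eta}{mN}.
$$
For a target $W$, the master problem has variables $x\in\mathbb R^m_+$, $y_\kappa\ge0$ and $z^\kappa\in\mathbb R_+^{U_\kappa}$, subject to
$$
\begin{aligned}
&x([m])\le C,\qquad z^\kappa\le y_\kappa\mathbf 1_{U_\kappa}\quad\text{for all }\kappa,\\
&\sum_{\kappa\in\mathcal K_i}y_\kappa\le1,\qquad \sum_{\kappa\in\mathcal K_i}\big(y_\kappa\mathbf 1_{B_\kappa}+z^\kappa\big)\le x\quad\text{for all }i,\\
&\sum_{i\in I}q_i\sum_{\kappa\in\mathcal K_i}y_\kappa h(\tau_\kappa)\ge W.
\end{aligned}\tag{Master}
$$

Cuts come from the following lemma. Its proof, by sampling and subgradient descent, is in Appendix A.2.

**Lemma 3 (Pass or cut).** *Given a configuration $\kappa$, a point $u\in[\gamma,2]^U$ and $\delta\in(0,1)$, a procedure running in time $\mathrm{poly}(m,M,1/\gamma,\ln(1/\delta))$ does one of the following with probability at least $1-\delta$:*

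(i) *It correctly reports that $u$ passes.*

(ii) *It returns a rational affine function $\ell$ with $\ell(u)\le-\eta$, such that $\ell(u')\ge0$ whenever $u'\in[\gamma,2]^U$ and $\Lambda_\kappa(u')\ge\ln\tau$. The coefficients of $\ell$ have absolute value at most $\mathrm{poly}(m,M,1/\gamma)$.*

**Algorithm 1 (Outer-approximation for a robust lottery).**

1. Set $W=\sum_iq_i$.
2. If (Master) with the current cuts is infeasible, divide $W$ by $1+\eta$, discard the cuts, and repeat this step. Otherwise compute its point $(x,y,z)$ of minimum Euclidean norm.
3. For every $\kappa$ with $y_\kappa\ge\gamma$, apply Lemma 3 to $u^\kappa=z^\kappa/y_\kappa+\gamma\mathbf 1_{U_\kappa}$. If a call returns $\ell$, add the cut
$$\ell(\gamma\mathbf 1_{U_\kappa})\,y_\kappa+\nabla\ell\cdot z^\kappa\ge0\tag{7}$$
and go to Step 2.
4. Put $\bar x=x+\frac\eta m\mathbf 1_{[m]}$. Draw $C$ locations independently, with probabilities proportional to $\bar x$, and return the set $S$ of locations drawn.

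**Proof of Theorem 1.** Assume first that all calls to Lemma 3 succeed.

*The final target.* Let $S^*$ be an optimal plan, and set $x=\mathbf 1_{S^*}$. In each zone, give the configuration of Lemma 1 the values $y_\kappa=1$ and $z^\kappa=\mathbf 1_{S^*\setminus B_\kappa}$. Set all other variables to zero.

This point satisfies every cut (7), because $\Lambda_\kappa$ is nondecreasing and the cuts are homogeneous. It satisfies (Master) whenever $W\le\mathrm{OPT}/(1+\eta)$, because $h(t/(1+\eta))\ge h(t)/(1+\eta)$. Hence $W\ge\mathrm{OPT}/(1+\eta)^2$ throughout the run.

*The running time.* Since $\mathrm{OPT}\ge h(e^{-M})\sum_iq_i$, only $O(M/\eta)$ targets are tried. Fix one, and let $\omega,\omega'$ be consecutive minimum-norm points. The point $\omega$ violates the new cut by at least $\gamma\eta$, so $\|\omega'-\omega\|\ge1/\mathrm{poly}(m,M,1/\gamma)$. As $\omega'$ was feasible when $\omega$ was chosen,
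$$\|\omega'\|^2\ge\|\omega\|^2+\|\omega'-\omega\|^2.$$
Feasible points have squared norm at most $C^2+|I|(m+1)$. The number of cuts is therefore $\mathrm{poly}(|I|,m,M,1/\gamma)$. Each iteration solves a rational convex quadratic program, which takes polynomial time. This gives the stated bound.

*The ratio.* Consider the final point, a zone $i$, and any $v\in\mathcal V_i$. For $\kappa\in\mathcal K_i$, define
$$
\tilde x^\kappa=\begin{cases}\mathbf 1_{B_\kappa}+u^\kappa,&y_\kappa\ge\gamma,\\ \mathbf 1_{B_\kappa\cup U_\kappa},&y_\kappa<\gamma.\end{cases}
$$
Let $\rho\le\alpha$ be as in Proposition 3. Then $F_i(\tilde x^\kappa,v)\ge\rho h(\tau_\kappa)$. In the first case this is Proposition 3. In the second it follows from (2) and the definition of a configuration.

We also have $\sum_{\kappa\in\mathcal K_i}y_\kappa\tilde x^\kappa\le x+N\gamma\mathbf 1_{[m]}=\bar x$. Monotonicity, concavity and $F_i(0,v)=0$ now give
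$$
F_i(\bar x,v)\ge\rho\sum_{\kappa\in\mathcal K_i}y_\kappa h(\tau_\kappa).\tag{8}
$$
Since $\bar x([m])\le(1+\eta)C$, the draws miss a set $A$ with probability at most $e^{-\bar x(A)/(1+\eta)}$. Hence
$$
\mathbb Ef_i(S,v)\ge F_i\big(\bar x/(1+\eta),v\big)\ge F_i(\bar x,v)/(1+\eta).
$$
Summing over the zones, the expected demand is at least $\rho\,\mathrm{OPT}/(1+\eta)^3$, in all scenarios simultaneously.

Finally, stop the algorithm with an arbitrary plan if it exceeds the iteration bounds above. Choose $\delta$ so that all calls succeed with probability at least $1-\eta$. The ratio is then at least $(1-4\eta)\rho$. With $\eta=\epsilon/10$, the three values of $\rho$ give (a), (b) and (c). ∎

**Remark 1 (Uncertain demands).** Inequality (8) holds zone by zone. Suppose that the demand vector lies in the convex hull of a given finite list, for example because customers move between zones. Impose the last constraint of (Master) for each vector in the list, and start $W$ at the smallest total demand. Theorem 1 then holds, by the same proof, with the demand vector as part of the scenario.

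## 5. Lower Bounds

We now show that the running time, the use of a fixed scenario, and the benchmark in Theorem 1 are all forced in the solver model.

**Theorem 2 (Limits of any algorithm).** *Fix an integer $k\ge1$. Consider randomized algorithms that make at most $m^k$ solver calls and are otherwise unrestricted. The following hold already for one MNL zone, with $C$ and $M$ independent of $m$.*

(a) *Let $\Delta\ge9k$ and $t=\Delta/k$. No such algorithm has ratio $42\ln t/t$ on all instances with $D\le\Delta$.*

(b) *Let $\rho,\sigma\in(0,1)$. No such algorithm ensures $\mathbb Ef^{\rm WC}(S)\ge\rho\,\mathrm{OPT}$ on all instances whose stand-alone shares are at most $\sigma$.*

(c) *Let $\Delta\ge9$, and replace $\mathrm{OPT}$ by the largest worst-case expected demand of a lottery. No such algorithm has ratio $12\ln\Delta/\Delta$ on all instances with $D\le\Delta$.*

Part (a) matches Theorem 1(c), up to constant factors in the ratio and in the exponent.

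All three parts use one construction. Take $q=1$, and write utilities as $v_j=\Delta z_j-b$ with $z\in[0,1]^m$, so that $D\le\Delta$. The parameters $\Delta$, $b$ and $\beta\in(0,1]$ stay fixed as $m\to\infty$. With $r=\lfloor\sqrt m\rfloor$, define
$$
Z_0=\{z\in[0,1]^m:\ z(T)\ge\beta r/2\ \text{ for all }|T|=r\}.
$$
The actual uncertainty set $Z$ is obtained by one or both of the following changes.

- *Relaxation.* Let $H_0$ contain each location independently with probability $\beta$. For a set $H\supseteq H_0$, delete all constraints violated by $\mathbf 1_H$.
- *Planting.* With $C=5k$, choose a uniformly random $C$-set $S^*$ and add the constraint $z(S^*)\ge\beta C/4$.

After planting, Jensen's inequality gives
$$
\mathrm{OPT}\ge h\big(Ce^{\beta\Delta/4-b}\big).\tag{9}
$$

**Lemma 4 (The changes are hidden).** *There are valid solvers for $Z$ and $Z_0$ under which any algorithm making at most $m^k$ calls returns the same output with probability $1-o(1)$.*

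**Proof.** Fix a solver for $Z_0$. Let the solver for $Z$ give the same answer whenever that answer is correct.

Consider a fixed query, with answer $z^0$ for $Z_0$. By the optimality conditions and Carathéodory's theorem, at most $m$ constraints certify that $z^0$ is optimal. By the Chernoff bound, each is deleted with probability at most $e^{-\beta r/8}$.

Fewer than $r$ coordinates of $z^0$ are below $\beta/2$. If $z^0$ violates the planted constraint, more than $C/2$ elements of $S^*$ lie among these coordinates. This has probability at most $2^C(r/m)^{C/2}\le2^{5k}m^{-5k/4}$.

If neither event occurs, $z^0$ is a correct answer for $Z$. For fixed coins, the queries in the run on $Z_0$ do not depend on the changes. The two runs therefore differ with probability at most $m^k\big(me^{-\beta r/8}+2^{5k}m^{-5k/4}\big)=o(1)$. ∎

**Proof of Theorem 2.** Shares lie in $[0,1]$. By Lemma 4, we may thus treat the output $S$ as independent of the hidden sets, at an additive cost of $o(1)$. Each bound below is an average over these sets, so it holds for some fixed instance.

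(a) Use both changes, with $H=H_0\cup S^*$, $\beta=4\ln t/\Delta$ and $b=\ln(Ct)$. Since $t\ge9$, we have $\beta\le1$. By (9), $\mathrm{OPT}\ge1/2$.

The point $\mathbf 1_H$ lies in $Z$. The output meets $H$ with probability at most $C\beta+C^2/m$. If it does not, its share in this scenario is at most $Ce^{-b}=1/t$. For large $m$, the expected share is at most
$$\frac{20\ln t+1}{t}+o(1)<\frac{21\ln t}{t}.$$

(b) Use planting only, with $\beta=1$ and $b=\Delta+\ln(C/\sigma)$. All stand-alone shares are at most $\sigma$, and (9) gives $\mathrm{OPT}\ge\sigma e^{-3\Delta/4}/2$.

With probability $1-o(1)$, the output misses $S^*$. Once $r\ge2C$, this implies $\mathbf 1_{[m]\setminus S}\in Z$, and hence $f^{\rm WC}(S)\le\sigma e^{-\Delta}$. Therefore $\mathbb Ef^{\rm WC}(S)/\mathrm{OPT}\le2e^{-\Delta/4}+o(1)$, which is below $\rho$ for a large constant $\Delta$.

(c) Use relaxation only, with $C=1$, $\beta=2\ln\Delta/\Delta$ and $b=\ln\Delta$. Take $H=H_0\cup J$, where $J$ is a uniformly random $2r$-set.

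All constraints with $T\subseteq J$ are retained. In every scenario, more than half of the locations in $J$ therefore have $z_j\ge\beta/2$, that is, $v_j\ge0$. The uniform lottery on $J$ thus guarantees $1/4$. In the scenario $\mathbf 1_H$, the algorithm obtains at most $\beta+e^{-b}+o(1)<3\ln\Delta/\Delta$. ∎

## 6. Conclusion

The worst-case objective of the robust MCP is not submodular. For bounded spread, a lottery nevertheless secures $1-1/e-\epsilon$ of the deterministic robust optimum in expectation, under every GEV model and for zone-wise convex uncertainty of any dimension. In the solver model, the dependence of the exponent on the spread is optimal.

The results are theoretical. The exponent in Theorem 1(a) is large, and we have not tested the algorithm; the case $k=1$ is the natural one to implement. Our lower bounds concern sets accessed through a solver, so particular explicit sets may admit faster methods. It also remains open whether the test extends to probit and mixed logit models, where we lack an attraction function that is both a coverage function and log-convex.

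## Appendix A. Proofs

### A.1 Proof of Proposition 1

McFadden (1978) shows that $\exp(-G(e^{-t_1},\dots,e^{-t_m}))$ is the distribution function of a random vector $\xi$. By homogeneity and continuity,
$$
\Pr\Big[\max_{j\in T}(v_j+\xi_j)\le t\Big]=\exp\big(-e^{-t}g(T,v)\big).\tag{10}
$$

(i) For $\lambda>0$, the quantity $1-e^{-\lambda g(T,v)}$ is the probability that $T$ meets the random set $\{j:v_j+\xi_j>-\ln\lambda\}$. It is therefore a coverage function of $T$. Coverage functions form a finitely generated, hence closed, cone. The claim follows from
$$
g=\lim_{\lambda\downarrow0}\frac{1-e^{-\lambda g}}{\lambda},\qquad h(g)=\int_0^\infty(1-e^{-\lambda g})e^{-\lambda}\,d\lambda.
$$

(ii) The first derivatives of $G$ are nonnegative. Homogeneity gives $\nabla^2G(Y)Y=0$, so in the interior
$$
z^{\mathsf T}\nabla^2G(Y)z=-\frac12\sum_{j\ne l}\partial_{jl}G(Y)\,Y_jY_l\Big(\frac{z_j}{Y_j}-\frac{z_l}{Y_l}\Big)^2\ge0.
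$$
Both properties extend to the boundary by continuity.

(iii) By (10), $\ln g(T,v)$ differs from $\mathbb E\max_{j\in T}(v_j+\xi_j)$ by Euler's constant, so it is convex. It is nondecreasing, ignores the coordinates outside $T$, and increases by $t$ when all utilities increase by $t$. Its subgradients are therefore probability vectors on $T$. ∎

### A.2 Proof of Lemma 3

*Estimation.* Fix $w=v-s$, and put $Y=\max_{j\in B\cup U}e^{w_j}$. For $T\subseteq U$, let
$$c(T)=g(B\cup T,w)+\frac{g(T,w)}{e-1}.$$
Then $0\le c(T)\le2mY$. Since $u\ge\gamma$ on $U$,
$$\Gamma(u,w)=\mathbb Ec(R_u)\ge(1-e^{-\gamma})Y\ge\gamma Y/2.$$
By (1), $\partial\Gamma/\partial u_j=\mathbb E[c(R_u\cup\{j\})-c(R_u)]$. Let $p(T)$ be the subgradient returned for $\ln g(T,\cdot)$ at $w$, with $p(\emptyset)=0$. A subgradient of $\ln\Gamma(u,\cdot)$ is the probability vector
$$
\frac1{\Gamma(u,w)}\,\mathbb E\Big[g(B\cup R_u,w)\,p(B\cup R_u)+\frac{g(R_u,w)\,p(R_u)}{e-1}\Big].
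$$
All the random quantities being averaged lie in $[0,2mY]$. By Hoeffding's inequality, $\mathrm{poly}(m/(\gamma\zeta))\ln(2/\delta')$ samples therefore estimate $\Lambda$, its gradient in $u$, and a subgradient in $(v,s)$, each within $\zeta$, with failure probability at most $\delta'$.

*Minimization.* The function $\Lambda(u;\cdot,\cdot)$ is convex and $O(\sqrt m)$-Lipschitz. Its domain has diameter $O(\sqrt m(M+\bar s))$, where $\bar s\le2M+\ln(1/\eta)$. Projecting onto the domain takes one solver call. Subgradient errors of norm $\zeta$ add at most $\zeta$ times the diameter to the error of the projected subgradient method. In polynomially many steps, that method thus finds $(v,s)$ with
$$\Lambda(u;v,s)\le\Lambda_\kappa(u)+\eta.$$

*The cut.* Let $P$ be the tangent plane of the concave function $\Lambda(\cdot;v,s)$ at $u$. Compute a rational affine estimate $\hat P$ with $|\hat P-P|\le\eta$ on $[0,2]^U$, and put $\ell=\hat P+\eta-\ln\tau$.

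If $\ell(u)>-\eta$, then $\Lambda_\kappa(u)\ge\hat P(u)-2\eta>\ln\tau-4\eta$, so $u$ passes. Otherwise return $\ell$. For $u'\in[\gamma,2]^U$, concavity gives
$$\ell(u')\ge P(u')-\ln\tau\ge\Lambda(u';v,s)-\ln\tau\ge\Lambda_\kappa(u')-\ln\tau.$$

The slopes of $P$ lie in $[0,4m/\gamma+\bar s]$, and $|P(u)|$ and $|\ln\tau|$ are polynomially bounded. This bounds the coefficients of $\ell$. A union bound over all estimates completes the proof. ∎
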